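# Bidirectional Model-based Planning in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with a forward model in a large Markov decision process takes a number of model calls that is exponential in the effective horizon $H$. Backward models help in practice, but it has not been known how much they can save. We answer this question for the task of competing, within $\epsilon$, with every policy that the behavior data cover with coefficient $C$. With a forward model alone, $\exp(\Omega(H))$ calls are necessary, even if the model is exact and an optimal policy is covered with constant $C$. With a backward model added, $\exp(\tilde O(\sqrt{CH}/\epsilon))$ calls suffice. A matching lower bound shows that this exponent is optimal up to one logarithm whenever $\sqrt{CH}/\epsilon\le H$. Our planner uses no function class or policy class, and its cost is independent of the numbers of states and actions. It also works with learned models: their average errors on the behavior data enter the return bound linearly, with a polynomial coefficient.

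## 1 Introduction

A model-based agent chooses actions by simulating their consequences. Sparse sampling (Kearns et al., 2002) does this in any Markov decision process (MDP) at a cost independent of the number of states. That cost is exponential in the effective horizon $H=1/(1-\gamma)$, and without further assumptions it has to be. The usual remedy is to assume that values or policies lie in a known small class.

Another line of work gives the agent a second model, which predicts what preceded a state (Edwards et al., 2018; Goyal et al., 2019). Lai et al. (2020) combined the two directions in Bidirectional Model-based Policy Optimization (BMPO) and observed faster learning. For $k_1$ backward and $k_2$ forward steps, their analysis replaces the coefficient $k_1+k_2$ of the model error by $\max(k_1,k_2)$. This is a gain of at most a factor of two between two upper bounds. It leaves open whether a bidirectional agent can do anything that a better forward agent cannot.

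We show that it can, and we determine the size of the advantage. A backward model describes the data of some behavior policy, so we ask the agent to compete with every policy covered by those data. For this task, a backward model takes the square root of the horizon in the exponent.

| Models available | Calls per decision | Result |
|---|---|---|
| Forward only, constant $C$ and $\epsilon$ | at least $\exp(\Omega(H))$ | Theorem 6.1 |
| Forward and backward | at most $\exp(\tilde O(\sqrt{CH}/\epsilon))$ | Theorem 5.1 |
| Forward and backward | at least $\exp(\Omega(\min\{H,\sqrt{CH}/\epsilon\}))$ | Theorem 6.2 |

The saving does not come from two searches meeting in the middle, since in a large stochastic MDP no state need ever be seen twice. It comes from a regularity that all MDPs share. Along a behavior trajectory, the optimal value function is a bounded supermartingale. Its squared increments therefore sum to $O(1)$ in expectation, although the trajectory has about $H$ steps. This sum of squares defines a norm in which the planning problem is well conditioned. A gradient in that norm can be sampled by a rollout that chooses its direction of time at random at every step.

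Our algorithm, Two-Way Planning (TWP), runs accelerated gradient descent with these rollouts. It needs $O(\sqrt{CH}/\epsilon)$ levels of recursion, where sparse sampling needs at least order $H$. The results are theoretical, and we report no experiments.

## 2 Related Work

Backward models have been used to generate traces into good states (Edwards et al., 2018; Goyal et al., 2019), to assign credit (Chelu et al., 2020), and to augment offline data (Wang et al., 2021; Lyu et al., 2022). BMPO adds them to the branched rollouts of Janner et al. (2019). Provable savings are known for deterministic search (Pohl, 1971) and for estimation in a fixed Markov chain (Banerjee and Lofgren, 2015; Vial and Subramanian, 2020). Those methods enumerate the predecessors of a state. We only sample them, and we optimize the policy.

Planning at a cost independent of the state space began with Kearns et al. (2002). Grill et al. (2016) give instance-dependent improvements, which remain exponential in the worst case. Polynomial dependence on the horizon is known under additional assumptions, for example with linear value functions (Weisz et al., 2021) or when sampled successors can be shared between decisions (Lev-Yehudi and Indelman, 2026). To our knowledge, no subexponential bound was known when the only assumption is single-policy coverage (Rashidinejad et al., 2021).

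We borrow several tools. The regularized linear program appears in Nachum et al. (2019) and Zhan et al. (2022), who solve it over function classes. The accelerated scheme with primal averaging is due to Nesterov (2005) and Tseng (2008). Recursive local simulation of an iterative algorithm follows Parnas and Ron (2007). Dirichlet norms were used to analyze temporal-difference learning by Ollivier (2018) and Liu and Olshevsky (2021).

Two works are closest in technique. Lee et al. (2013) combine acceleration with electrical flows to compute maximum flows in explicitly given undirected graphs. Goyal and Grand-Clément (2019) evaluate a fixed policy in $\tilde O(\sqrt H)$ iterations when its chain is reversible, and show that a class of first-order methods cannot accelerate value iteration in general. We allow irreversible stochastic dynamics and use the backward model to construct a reversible chain. Our lower bounds use the device of hiding a small MDP behind many copies of each state (Foster et al., 2022; Jia et al., 2024). The forward instance is a variant of RiverSwim (Strehl and Littman, 2008).

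## 3 Preliminaries

### 3.1 Reinforcement Learning

Consider an MDP $(\mathcal S,\mathcal A,p,r,\gamma,\rho_0)$ with $r\in[0,1]$ and $H=1/(1-\gamma)\ge2$. The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. For a possibly history-dependent policy $\pi$, the normalized return and the discounted visit counts are

$$
\eta[\pi]=\frac1H\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t)\in[0,1],\qquad m^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a).
$$

Value functions are normalized in the same way.

Fix a stationary behavior policy $b$. Write $m=m^b$ and $m(s)=\sum_a m(s,a)$, and let $\mu=m/H$ be the data distribution. For $1\le C\le B$, the class $\Pi(C,B)$ of *covered policies* consists of all $\pi$ with

$$
m^\pi\le Bm\qquad\text{and}\qquad \mathbb E_\mu[(w^\pi)^2]\le C,\quad\text{where } w^\pi=m^\pi/m .
$$

The usual single-policy concentrability condition is the case $B=C$. Only $\log B$ will enter the exponent of our cost.

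### 3.2 Planning with Bidirectional Models

The true backward kernel is

$$
q(s^-,a^-\mid s)=\frac{\gamma\,m(s^-,a^-)\,p(s\mid s^-,a^-)}{m(s)},\qquad q(\bot\mid s)=\frac{\rho_0(s)}{m(s)}. \tag{1}
$$

Suppose that episodes of $b$ end with probability $1-\gamma$ after each step and are stored in a buffer. Then $q(\cdot\mid s)$ is the law of what preceded a stored occurrence of $s$, with $\bot$ marking the start of an episode. Apart from this marker, it is the product of a backward policy and a backward dynamics model, as in BMPO. It does not depend on the reward.

The agent has samplers $\hat p$ and $\hat q$, whose errors are measured on the data:

$$
\epsilon_{\rm for}=\mathbb E_{(s,a)\sim\mu}D_{TV}\big(p(\cdot|s,a),\hat p(\cdot|s,a)\big),\qquad
\epsilon_{\rm back}=\mathbb E_{s\sim\mu}D_{TV}\big(q(\cdot|s),\hat q(\cdot|s)\big).
$$

A *planner* receives the current state, makes some calls, and returns an action. A call evaluates $r$ or draws one sample from $\hat p$, $\hat q$, $b$ or $\rho_0$, at arguments of the planner's choice. The planner may remember earlier decisions. It has *cost* $Q$ if, on every instance and given any past, it makes at most $Q$ calls per decision in expectation. A *forward planner* never calls $\hat q$.

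## 4 TWP Framework

Given $C$, $B$ and $\epsilon\in(0,1]$, set

$$
\lambda=\frac{\epsilon}{4CH},\quad \kappa=\frac\epsilon8,\quad U=2B,\quad K=\Big\lceil\frac{34\sqrt{CH}}{\epsilon}\Big\rceil,\quad \alpha_k=\frac{\lambda k}2,\quad \tau_k=\sum_{j\le k}\alpha_j=\frac{\lambda k(k+1)}4,
$$

$$
M=\tau_KHU,\qquad \Xi=\frac{27KHM^2}{\lambda},\qquad n=\big\lceil(4\Xi/\epsilon)^2\big\rceil .
$$

Then $\lambda H\le1/4$, $\alpha_k^2\le\lambda\tau_k$, and $72/\epsilon\le\tau_K\le79/\epsilon$.

### 4.1 The Objective

The analysis concerns functions on the support of $m$. Write $m[f]=\sum_{s,a}m(s,a)f(s,a)$ and $\rho_0[\psi]=\sum_s\rho_0(s)\psi(s)$. For a state function $\psi$ and a weight function $w(s,a)$, define

$$
\Delta\psi(s,a)=\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\psi(s')-\psi(s),\qquad A_\psi=r/H+\Delta\psi,
$$

$$
R_w(\psi)=\rho_0[\psi]+m[w\Delta\psi],\qquad \Lambda(w,\psi)=\rho_0[\psi]+m[wA_\psi]=m[wr]/H+R_w(\psi).
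$$

The linear functional $R_w$ measures how far $mw$ is from satisfying the Bellman flow equations. For every covered policy, including $b$ with $w^b=1$, telescoping gives

$$
R_{w^\pi}(\psi)=0,\qquad \Lambda(w^\pi,\psi)=\eta[\pi]. \tag{2}
$$

Let $\ell(t)=\max_{0\le w\le U}(wt-\lambda w^2/2)$. Its derivative $\ell'(t)$ is $t/\lambda$ clipped to $[0,U]$. TWP minimizes the convex function

$$
F(\psi)=\rho_0[\psi]+m[\ell(A_\psi)]=\max_{0\le w\le U}\Big\{\Lambda(w,\psi)-\frac\lambda2m[w^2]\Big\}. \tag{3}
$$

### 4.2 Two-Way Rollouts

We measure a function by its squared increments over one behavior episode:

$$
\|\psi\|^2=\rho_0[\psi^2]+m[\Gamma\psi],\qquad \Gamma\psi(s,a)=\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\big(\psi(s')-\psi(s)\big)^2+(1-\gamma)\psi(s)^2 .
$$

Let $\langle\cdot,\cdot\rangle$ be the associated inner product. A *two-way rollout* steps forward with probability $\gamma/2$, steps backward with probability $1/2$, and otherwise stops. It is discarded if a backward step returns $\bot$. Its substochastic kernel is

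$$
W(s,s')=\frac\gamma2\sum_a b(a|s)\,p(s'|s,a)+\frac12\sum_a q(s',a\mid s).
$$

Define the imbalance between inflow and outflow, and its average along a two-way rollout, by

$$
\iota_w(s)=q(\bot|s)+\sum_{s^-,a^-}q(s^-,a^-|s)\,w(s^-,a^-)-\sum_a b(a|s)\,w(s,a),\qquad G_w=\frac12\sum_{t\ge0}W^t\iota_w .
$$

Lemma B.1 shows that $\langle G_w,\psi\rangle=R_w(\psi)$. Hence the gradient of $F$ at $\psi$ in this inner product is $G_w$ with $w=\ell'(A_\psi)$.

### 4.3 Policy Optimization

TWP stores no iterate. It evaluates each one recursively at the states where it is needed, using fresh randomness in every invocation.

> **Algorithm 1: Two-Way Planning**
>
> **Act$(s)$**
> 1. Draw $a\sim b(\cdot|s)$, and draw $k\in\{1,\dots,K\}$ with probability $\alpha_k/\tau_K$.
> 2. Return $a$ with probability $(\mathrm{Weight}_k(s,a)+\kappa)/(U+\kappa)$. Otherwise go to step 1.
>
> **Weight$_k(s,a)$**, with the convention $\mathrm{Weight}_k(\bot)=1$
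> 1. For $i=1,\dots,n$, draw $s_i'\sim\hat p(\cdot|s,a)$ and set $v_i=\gamma\,\mathrm{Value}_k(s_i')-\mathrm{Value}_k(s)$.
> 2. Return $\ell'\big(r(s,a)/H+\frac1n\sum_iv_i\big)$.
>
> **Value$_k(s)$**
> 1. Return $-\sum_{j<k}\alpha_j(1-\tau_{j-1}/\tau_k)\,\mathrm{Grad}_j(s)$.
>
> **Grad$_k(s)$**
> 1. Run a two-way rollout from $s$ using $b,\hat p,\hat q$. Return $0$ if it is discarded.
> 2. At its final state $\tilde s$, draw $e\sim\hat q(\cdot|\tilde s)$ and $a\sim b(\cdot|\tilde s)$.
> 3. Return $H\big(\mathrm{Weight}_k(e)-\mathrm{Weight}_k(\tilde s,a)\big)$.

The recursion ends because $\mathrm{Value}_1=0$. The outputs of Weight, Grad and Value are bounded in absolute value by $U$, $HU$ and $M$. Denote their expectations by $\omega_k$, $g_k$ and $y_k$, respectively. These are deterministic functions. By rejection sampling, Act executes exactly the stationary policy

$$
\hat\pi(a|s)\propto b(a|s)\big(\bar w(s,a)+\kappa\big),\qquad \bar w=\frac1{\tau_K}\sum_{k\le K}\alpha_k\omega_k . \tag{4}
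$$

## 5 Theoretical Analysis

We first show that the objective has a minimizer of constant norm, whatever the horizon.

**Lemma 5.1 (Horizon-Free Norm Bound).** *$F$ has a minimizer $\phi$ with $-\lambda UH\le\phi\le1$, $m[|A_\phi|]\le3/2$ and $\|\phi\|\le4$.*

*Proof.* See Appendix A.1. ∎

Since $F$ is $1/\lambda$-smooth in the same norm, acceleration needs about $(\lambda\epsilon)^{-1/2}$ iterations. Put $F^*=F(\phi)$ and

$$
\sigma=1/\tau_K\le\kappa/9,\qquad \delta=n^{-1/2}+\epsilon_{\rm for}+\epsilon_{\rm back},\qquad \zeta=6HM^2\delta/\lambda,\qquad \xi=3K\zeta .
$$

**Lemma 5.2 (Duality Gap Bound).** *For every $\psi$ with $\|\psi\|_\infty\le M$,*

$$
F^*+\frac\lambda2m[\bar w^2]\le\Lambda(\bar w,\psi)+\frac\sigma2\|\psi\|^2+\xi. \tag{5}
$$

*Proof.* See Appendix A.2. ∎

The weights $\bar w$ satisfy the flow equations only in a weak sense, so (5) does not yet bound the return of $\hat\pi$. The natural test function is the value of $\hat\pi$, but the squared norm of a general value function can be of order $H$. We subtract a correction from it whose curvature cancels this term.

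**Lemma 5.3 (Policy Extraction Bound).** *For every $\pi\in\Pi(C,B)$,*

$$
\eta[\pi]-\eta[\hat\pi]\le\lambda CH+\tfrac74\kappa+20\sigma+\tfrac32\xi .
$$

*Proof.* See Appendix A.3. ∎

**Theorem 5.1 (TWP Performance Guarantee).** *For every MDP, behavior policy and pair of models, the return of TWP in the true environment satisfies*

$$
\eta[\hat\pi]\ \ge\ \sup_{\pi\in\Pi(C,B)}\eta[\pi]-\epsilon-\Xi\,(\epsilon_{\rm for}+\epsilon_{\rm back}),
$$

*where $\Xi=O(B^2C^{3/2}H^{9/2}\epsilon^{-4})$. Its cost is*

$$
\exp\Big(O\Big(\frac{\sqrt{CH}}{\epsilon}\log\frac{BH}{\epsilon}\Big)\Big).
$$

*Proof.* See Appendix A.4. ∎

The expected number of arithmetic operations obeys the same bound. Depth-first evaluation keeps only polynomially many states and numbers in memory.

Although TWP makes superpolynomially many calls, inverse-polynomial model accuracy is enough. Nothing is required of the models outside the data. The reason is that a true two-way rollout started from $\mu$ stays dominated by $\mu$, however often it changes direction.

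## 6 Lower Bounds

This section answers two questions. Is the backward model necessary? Could another planner make better use of it? In both theorems the models are exact, computation between calls is free, and $c,H_0>0$ are absolute constants.

### 6.1 Comparison with Forward Planners

**Theorem 6.1 (Forward Planning Lower Bound).** *Let $H\ge H_0$. Suppose that a forward planner is $1/3$-optimal on every three-action instance in which an optimal policy belongs to $\Pi(60,60)$. Then its cost is at least $e^{cH}$.*

*Proof.* See Appendix C.2. ∎

On the same instances, TWP is $1/3$-optimal at cost $e^{O(\sqrt H\log H)}$. By (1), $q$ is determined by $p$, $b$ and $\rho_0$, all of which a forward planner can sample. The separation is due entirely to the ability to sample in reverse.

### 6.2 Optimality of the Exponent

**Theorem 6.2 (Bidirectional Planning Lower Bound).** *Let $H\ge H_0$, $C\ge16$ and $0<\epsilon\le1/24$. Suppose that a planner with both models has return at least $\sup_{\pi\in\Pi(C,C/\epsilon)}\eta[\pi]-\epsilon$ on every instance. Then its cost is at least*

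$$
\exp\big(c\min\{H,\sqrt{CH}/\epsilon\}\big).
$$

*Proof.* See Appendix C.3. ∎

In the hard instance the reward lies at distance of order $H$, and the position is secretly redrawn at a rate of order $1/H$. A policy that knows the right actions arrives before a redraw with constant probability. An uninformed rollout only diffuses, in either direction of time, so the signal it carries decays exponentially with distance.

For these parameters, with $B=C/\epsilon$ and $C/\epsilon^2\le H$, Theorems 5.1 and 6.2 place the optimal cost $Q^*$ in the range

$$
\Omega\Big(\frac{\sqrt{CH}}\epsilon\Big)\ \le\ \log Q^*\ \le\ O\Big(\frac{\sqrt{CH}}\epsilon\log H\Big).
$$

## 7 Conclusion

Under single-policy coverage, a backward model reduces the cost of planning from exponential in $H$ to exponential in $\tilde O(\sqrt H)$. The dependence of the exponent on horizon, coverage and accuracy is optimal up to a factor $\log H$, which we have not removed. The constants and the coefficient $\Xi$ are not optimized, and the recursive algorithm is not meant for direct use. Its analysis needs only bounded, $L^1(\mu)$-accurate versions of the weights and gradients. Fitting them by regression on two-way rollouts is therefore a natural route to a practical method.

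## A TWP Performance Guarantee

Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The lemmas of Appendix B do not depend on this appendix.

### A.1 Proof of Lemma 5.1

*Existence.* By (2) for $b$, we have $F(\psi)=\eta[b]+m[\ell(A_\psi)-A_\psi]$. Taking $w=0$ and $w=2$ in the definition of $\ell$ gives $\ell(t)-t\ge|t|-2\lambda$. Hence

$$
m[|A_\psi|]\le F(\psi)+2\lambda H\le F(\psi)+\tfrac12 . \tag{6}
$$

The map $\Delta$ is injective by Lemma B.1(a,b). So $F$ is coercive, and its minimizers form a nonempty compact set.

*Range.* Replace $\psi$ by $\min(\psi,1)$. At states with $\psi(s)\le1$ the advantage $A_\psi$ does not increase. At other states it becomes at most $1/H+\gamma-1=0$. Since $\ell$ is nondecreasing and vanishes on $(-\infty,0]$, the value of $F$ does not increase. Among the minimizers bounded above by $1$, choose $\phi$ with the largest $\sum_s\phi(s)$.

Let $s$ minimize $\phi$, and suppose that $\phi(s)<-\lambda UH$. Then $A_\phi(s,a)\ge-\phi(s)/H>\lambda U$ for all $a$. The weight $w=\ell'(A_\phi)$ therefore equals its largest possible value $U$ at $s$. By Lemma B.1(e),

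$$
\partial F/\partial\phi(s)=m(s)\,\iota_w(s)\le0 .
$$

This remains true when $\phi(s)$ is raised slightly. We obtain another minimizer bounded by $1$ with a larger sum, a contradiction.

*Norm.* Put $A=A_\phi$ and $Y=m[\ell(A)]$. The constant function $1$ has $F(1)=1$. So (6) gives $m[|A|]\le3/2$, and $Y=F^*-\eta[b]+m[A]\le5/2$. By Lemma B.1(a) and $\phi\le1$,

$$
\|\phi\|^2=2m[\phi r]/H-2m[\phi A]\le2+2m[A_-]+2m[\phi_-A_+].
$$

Checking $t\le\lambda U$ and $t>\lambda U$ separately shows that $t_+\le\sqrt{2\lambda\ell(t)}+\ell(t)/U$. Cauchy–Schwarz, Lemma B.1(b) and $\phi_-\le\lambda UH$ now give

$$
m[\phi_-A_+]\le\|\phi\|\sqrt{2\lambda HY}+\lambda HY .
$$

Since $\lambda HY\le5/8$, we obtain $\|\phi\|^2\le25/4+\sqrt5\,\|\phi\|$. This implies $\|\phi\|\le4$. ∎

### A.2 Proof of Lemma 5.2

Let $x_0=z_0=0$, and define

$$
z_k=z_{k-1}-\alpha_kg_k,\qquad \tau_kx_k=\tau_{k-1}x_{k-1}+\alpha_kz_k .
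$$

Expanding these recursions and comparing with $\mathrm{Value}_k$ shows that $\tau_ky_k=\tau_{k-1}x_{k-1}+\alpha_kz_{k-1}$. All three sequences are bounded by $M$ in the supremum norm.

Let $F_k(\psi)=\Lambda(\omega_k,\psi)-\frac\lambda2m[\omega_k^2]$. This function is affine with linear part $R_{\omega_k}$, and $F_k\le F$ by (3). We have $x_k-y_k=(\alpha_k/\tau_k)(z_k-z_{k-1})$ and $\alpha_k^2\le\lambda\tau_k$. Lemma B.2(a) therefore gives

$$
\tau_kF(x_k)\le\tau_{k-1}F(x_{k-1})+\alpha_kF_k(z_k)+\tfrac12\|z_k-z_{k-1}\|^2+\tau_k\zeta .
$$

By Lemma B.2(b), $F_k(z_k)\le F_k(\psi)+\langle g_k,z_k-\psi\rangle+2\zeta$. Moreover,

$$
\alpha_k\langle g_k,z_k-\psi\rangle+\tfrac12\|z_k-z_{k-1}\|^2=\tfrac12\|z_{k-1}-\psi\|^2-\tfrac12\|z_k-\psi\|^2 .
$$

Summing over $k$ and dividing by $\tau_K$ yields

$$
F^*\le F(x_K)\le\frac1{\tau_K}\sum_k\alpha_kF_k(\psi)+\frac\sigma2\|\psi\|^2+3K\zeta .
$$

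By Jensen's inequality, the average on the right is at most $\Lambda(\bar w,\psi)-\frac\lambda2m[\bar w^2]$. ∎

### A.3 Proof of Lemma 5.3

Keep the notation $A=A_\phi$ and $Y=m[\ell(A)]$, so that $F^*=\rho_0[\phi]+Y$. Put $X=\frac\lambda2m[\bar w^2]$, $\tilde w=\bar w+\kappa$ and $R=R_{\bar w}$. For every state function $h\ge0$, (2) gives

$$
m[\tilde w\Delta h]=R(h)-(1+\kappa)\rho_0[h]\le R(h)-\kappa\rho_0[h]. \tag{7}
$$

*Step 1: the comparator.* Since $2w^\pi\le U$, we have $\ell(A)\ge2w^\pi A-2\lambda(w^\pi)^2$. By (2),

$$
\eta[\pi]=\rho_0[\phi]+m[w^\pi A]\le F^*-Y/2+\lambda CH. \tag{8}
$$

*Step 2: the total advantage.* Applying (5) to $\phi$ gives $X+Y\le m[\bar wA]+8\sigma+\xi$. The definition of $\ell$ gives $m[\bar wA_+]\le X+Y$. Hence $m[\bar wA_-]\le8\sigma+\xi$, and by Lemma 5.1,

$$
Z:=m[\tilde w|A|]\le X+Y+8\sigma+\xi+\tfrac32\kappa. \tag{9}
$$

*Step 3: truncation.* Let $f=\phi_+\in[0,1]$, so that $A_f=A+\Delta\phi_-$. If $\phi(s)\ge0$, then $A_f(s,a)\ge A(s,a)$. If $\phi(s)<0$, then $A_f(s,a)\ge0$. In both cases $(A_f)_-\le A_-$. Thus

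$$
|A_f|=A_f+2(A_f)_-\le|A|+\Delta\phi_-,
$$

and (7) gives

$$
m[\tilde w|A_f|]\le Z+R(\phi_-). \tag{10}
$$

*Step 4: curvature.* Let $V$ be the value function of $\hat\pi$. By (4), its Bellman equation reads

$$
\sum_ab(a|s)\,\tilde w(s,a)A_V(s,a)=0\quad\text{for every } s. \tag{11}
$$

Let $u=V-f\in[-1,1]$, so that $\Delta u=A_V-A_f$. Using $\Delta(u^2)=\Gamma u+2u\Delta u$, equation (11) and $\tilde w\ge\kappa$, we get

$$
m[\tilde w\Delta(u^2)]\ge\kappa\,m[\Gamma u]-2m[\tilde w|A_f|].
$$

Together with (7) and (10), this gives

$$
R(u^2+2\phi_-)\ge\kappa\|u\|^2-2Z. \tag{12}
$$

*Step 5: the test function.* By (11) and (2),

$$
\Lambda(\bar w,V)=\eta[\hat\pi]-\kappa\,m[A_V]=\eta[\hat\pi]+\kappa(\eta[\hat\pi]-\eta[b])\le\eta[\hat\pi]+\kappa .
$$

Choose

$$
\psi=V-\tfrac14(u^2+2\phi_-)=\big(\phi_+-\tfrac12\phi_-\big)+\big(u-\tfrac14u^2\big).
$$

Then $\|\psi\|_\infty\le5/4+U/8\le M$. Lemma B.1(c) gives $\|\psi\|\le4+\frac32\|u\|$, so $\frac12\|\psi\|^2\le16+\frac94\|u\|^2$. Inserting $\psi$ in (5) and using (12),

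$$
F^*+X\le\eta[\hat\pi]+\kappa+\frac Z2+16\sigma+\xi+\frac{9\sigma-\kappa}4\|u\|^2 .
$$

The last term is nonpositive. Substituting (9) and using $X\ge0$, we obtain

$$
F^*-Y/2\le\eta[\hat\pi]+\tfrac74\kappa+20\sigma+\tfrac32\xi .
$$

Combining this with (8) proves the lemma. ∎

### A.4 Proof of Theorem 5.1

We have

$$
\lambda CH+\tfrac74\kappa+20\sigma\le\big(\tfrac14+\tfrac7{32}+\tfrac{20}{72}\big)\epsilon<\tfrac34\epsilon,\qquad \tfrac32\xi=\Xi\delta\le\tfrac14\epsilon+\Xi(\epsilon_{\rm for}+\epsilon_{\rm back}).
$$

Lemma 5.3 gives the bound on the return.

Let $Q_k$ be the sum over $j\le k$ of the largest expected number of calls in $\mathrm{Grad}_j$, with $Q_0=0$. Then $\mathrm{Weight}_k$ makes at most $1+n(1+2Q_{k-1})$ calls in expectation. A two-way rollout and its final draws take at most $4H$ calls in expectation. Hence

$$
Q_k\le(4n+1)Q_{k-1}+2n+2+4H .
$$

Since $n\ge4H+3$, induction gives $Q_k+1\le(6n)^k$. Each trial of Act succeeds with probability at least $\kappa/(U+\kappa)$. By Wald's identity, the cost is $O(B/\epsilon)\,(6n)^K$. Finally, $\log n=O(\log(BH/\epsilon))$. ∎

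## B Useful Lemmas

**Lemma B.1 (Two-Way Calculus).** *For all state functions $\psi,\chi$ and weights $w$:*

*(a) $\Delta(\psi^2)=\Gamma\psi+2\psi\Delta\psi$ and $\|\psi\|^2=-2m[\psi\Delta\psi]$.*

*(b) $m[(\Delta\psi)^2]\le\|\psi\|^2$ and $m[\psi^2]\le H\|\psi\|^2$.*

*(c) If $h(0)=0$ and $h$ is $L$-Lipschitz on an interval containing $0$ and the range of $\psi$, then $\|h\circ\psi\|\le L\|\psi\|$.*

*(d) $\langle\chi,\psi\rangle=2m[\chi\,(I-W)\psi]$, and $\mu W^t\le(1-\frac1{2H})^t\mu$ as measures on states.*

*(e) $R_w(\psi)=m[\psi\,\iota_w]=\langle G_w,\psi\rangle$.*

*Proof.* The first identity in (a) follows by expanding the square. The second follows from it and $R_1(\psi^2)=0$.

For (b), consider the increment that equals $\psi(s')-\psi(s)$ with probability $\gamma$ and $-\psi(s)$ otherwise. Its mean is $\Delta\psi$ and its second moment is $\Gamma\psi\ge\psi^2/H$. Part (c) holds term by term in the definition of the norm.

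For (d), equation (1) shows that $m(s)W(s,s')$ is symmetric in $s,s'$. So $2m[\chi(I-W)\psi]$ is a symmetric bilinear form. On the diagonal it equals $-2m[\psi\Delta\psi]=\|\psi\|^2$, which proves the first claim. The rows of $W$ sum to at most $(1+\gamma)/2=1-\frac1{2H}$. By symmetry, $\mu W\le(1-\frac1{2H})\mu$.

For (e), the coefficient of $\psi(s)$ in $R_w(\psi)$ is $m(s)\iota_w(s)$, by (1). The second equality follows from (d) and $2(I-W)G_w=\iota_w$. ∎

**Lemma B.2 (Sampling and Model Error Bound).** *Let $F_k(\psi)=\Lambda(\omega_k,\psi)-\frac\lambda2m[\omega_k^2]$. For $k\le K$ and $\|\psi\|_\infty\le M$:*

*(a) $F(\psi)\le F_k(\psi)+\|\psi-y_k\|^2/(2\lambda)+\zeta$.*

*(b) $|\langle g_k,\psi\rangle-R_{\omega_k}(\psi)|\le\zeta$.*

*Proof.* (a) Let $w=\ell'(A_{y_k})$. Since $\ell'$ is $1/\lambda$-Lipschitz,

$$
\ell(A_\psi)\le wA_\psi-\frac\lambda2w^2+\frac{(\Delta(\psi-y_k))^2}{2\lambda}.
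$$

By Lemma B.1(b), this proves (a) with $w$ in place of $\omega_k$ and no error term.

The samples $v_i$ in $\mathrm{Weight}_k(s,a)$ are independent and bounded by $2M$. Their mean is $\gamma\,\mathbb E_{\hat p}\,y_k(s')-y_k(s)$. The bound $|y_k|\le M$ holds at all states, including those outside the data. Therefore

$$
|\omega_k-w|(s,a)\le\frac{2M}\lambda\Big(n^{-1/2}+D_{TV}\big(p(\cdot|s,a),\hat p(\cdot|s,a)\big)\Big),
$$

and $m[|\omega_k-w|]\le2HM\delta/\lambda$. The map $w\mapsto wA_\psi-\lambda w^2/2$ is $3M$-Lipschitz on $[0,U]$. Replacing $w$ by $\omega_k$ thus costs at most $\zeta$.

(b) The recursive invocations use fresh randomness, so replacing $\mathrm{Weight}_k$ by $\omega_k$ does not change the mean of $\mathrm{Grad}_k$. After this replacement, suppose that the rollout and its final draw used $p$ and $q$. The mean would then be $H\cdot\frac1{2H}\sum_tW^t\iota_{\omega_k}=G_{\omega_k}$.

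Start the true rollout and the model rollout from the same $s\sim\mu$, and couple their draws maximally. By Lemma B.1(d), they first disagree in round $t$ with probability at most $(1-\frac1{2H})^t\delta$. This includes the final draw. So they disagree at some point with probability at most $2H\delta$, and

$$
\mathbb E_\mu|g_k-G_{\omega_k}|\le4H^2U\delta .
$$

By Lemma B.1(d,e) and $\|(I-W)\psi\|_\infty\le2M$,

$$
|\langle g_k,\psi\rangle-R_{\omega_k}(\psi)|\le16H^3UM\delta\le\zeta .
$$

The last step uses $M\ge72HU$ and $1/\lambda\ge4H$. ∎

## C Hard Environments

### C.1 Common Construction

Both constructions start from a latent MDP with a *home* state and finitely many *sites*. Home has reward $1$ and initial probability at least $1/2$. One action leaves home and all others stay. There, $b$ leaves with probability $1/H$ and otherwise uses one fixed staying action. At sites, $b$ is uniform. Consequently,

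$$
m(\text{home})\ge\frac{1/2}{1-\gamma^2}\ge\frac H4,\qquad m(\text{home},\text{stay})\ge\frac H8. \tag{13}
$$

To form an instance, replace each site by $L$ copies, and let every arrival at a site choose a uniform copy. Name the copies by a uniformly random bijection. At each copy, permute the action names independently and uniformly. Latent policies lift to each instance with the same returns and coverage ratios. The backward kernel is the latent one, followed by the choice of a uniform copy and the renaming of the action.

In the *fresh-node experiment*, every draw that returns a site creates a new node. The node has an independent uniform permutation and an uninformative name. Mentioning an unused name creates a node at a uniform site. Later calls at a node use that node's site and permutation.

**Lemma C.1 (Fresh-Node Reduction).** *Let a planner have cost $Q\ge1$, and set $T=\lceil3H\rceil$, $n_0=50TQ$ and $L\ge100n_0^2$. Condition on starting at a site. The planner's return, averaged over instances, exceeds by at most $0.11$ the return collected during the first $T$ steps by some planner in the fresh-node experiment. That planner uses the same kinds of calls and creates at most $n_0$ nodes.*

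*Proof.* Rewards from step $T$ onward contribute at most $\gamma^T<0.05$. Forbid further calls once $20TQ$ have been made. By Markov's inequality, this changes the first $T$ steps with probability at most $0.05$. Each call involves at most two new copies, so at most $n_0$ are involved in total.

Reveal the bijection and the permutations only when needed. A drawn copy has appeared before with probability at most $n_0/L$. If it has not, its name is uniform among the unused names, whatever its site. The site of a newly mentioned name is within $n_0/L$ of uniform in total variation. The two experiments can therefore be coupled except with probability $n_0^2/L\le0.01$. ∎

In both proofs below we bound the loss averaged over instances. Some fixed instance then has at least this loss.

### C.2 Proof of Theorem 6.1

*Environment.* Let $N=\lfloor H/10\rfloor$. The sites are $1,\dots,N+1$, all with reward $0$, and site $N+1$ is absorbing. At a site $x\le N$, one action leads to $x-1$ and two lead to $x+1$, where $0$ means home. Leaving home leads to site $1$. The initial state is home or site $N$, each with probability $1/2$.

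*Coverage.* An optimal policy walks home and stays there. From site $N$ it earns $\gamma^N\ge0.9$. By (13), its ratio at home is at most $8$.

Under $b$, the discounted flow from home into site $1$ is $\gamma\,m(\text{home})/H\ge1/8$. Consider the walk on $\mathbb Z$ that starts at $1$ and steps up with probability $2/3$. It avoids $0$ with probability $1/2$. Its hitting time $t_N$ of $N$ has mean $3(N-1)\le0.3H$. Hence

$$
\mathbb E\big[\gamma^{t_N}\mathbf 1\{\text{the walk avoids }0\}\big]\ge\tfrac12-\mathbb E[t_N]/H\ge\tfrac15 .
$$

So $m(x,a)\ge1/120$ for all $x\le N$ and all $a$. The optimal policy has visit count at most $1/2$ at each site. It therefore belongs to $\Pi(60,60)$.

*Hardness.* Condition on starting at site $N$ in the fresh-node experiment. Call the initial node and its descendants under real or simulated transitions *hidden*. Modify the experiment so that a transition from a hidden node always returns a new hidden node of reward $0$, even if it should return home.

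In the modified experiment, everything the planner sees is independent of the permutations at hidden nodes. Condition on this view, which fixes the tree of hidden nodes and the action names on its edges. Along any path from the root, each action is taken at a different node. Until absorption, the steps are thus independent and go down with probability $1/3$. The path reaches $0$ with probability at most $2^{-N}$.

With probability at least $1-n_02^{-N}$, the modification is never used and the agent earns nothing in its first $T$ steps. If $n_02^{-N}\le0.05$, Lemma C.1 bounds its conditional return by $0.16$. Its loss is then at least $(0.9-0.16)/2>1/3$. Hence $Q\ge2^N/(1000T)$, which proves the theorem. ∎

### C.3 Proof of Theorem 6.2

*Environment.* Set

$$
d=\lfloor H/300\rfloor,\quad N=30d,\quad \nu=\frac1{10H},\quad \theta=4\epsilon,\quad D=\Big\lfloor\min\Big\{H,\frac C{3000\epsilon^2}\Big\}\Big\rfloor\ge3 .
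$$

The sites form the cycle $\mathbb Z_N$. Sites $0,\dots,d-1$ have reward $1$, and the others have reward $0$. There are $D$ actions: one steps by $-1$, one by $+1$, and the rest by $0$. With probability $\nu$, independently of the action, the transition is instead a *reset* to a uniform site. Leaving home also leads to a uniform site. The initial state is a uniform site with probability $\theta$, and home otherwise.

*Coverage.* The comparator $\pi$ stays at home if it starts there. From an initial site $x\in\{0,\dots,N-1\}$, it takes $d\lfloor x/d\rfloor$ steps of $-1$ and then steps by $0$ forever. Given a start on the cycle, its return is at least

$$
\frac1H\sum_{t\ge N}\big(\gamma(1-\nu)\big)^t\ge\frac{1-1.1N/H}{1.1}>0.8 .
$$

Without a reset, at most $31$ initial sites lead to a given site at a given time. After a reset, the position is uniform. So $m^\pi(x,a)\le31\theta H/N$.

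Under $b$, the cycle has total count $H-(1-\theta)H/(1+\gamma)\ge H/3$. By symmetry, $m(x,a)\ge H/(3ND)$. Thus $w^\pi\le93\theta D$ on the cycle, and $w^\pi\le8$ at home. It follows that

$$
\mathbb E_\mu[(w^\pi)^2]\le8+93\theta^2D\le C,\qquad w^\pi\le C/\epsilon .
$$

*Backward calls.* Since $m$ is uniform on the cycle, (1) takes a simple form. A backward call at a site returns $\bot$ or home with probabilities that sum to $1-\gamma$ and do not depend on the site. Otherwise it returns a new node and a uniform action name. With probability $\nu$, the new node's site is uniform, which we again call a reset. Otherwise its site is the queried site minus the step that this action makes at the new node.

*Hidden nodes.* Condition on a start on the cycle. The nodes of the fresh-node experiment form a forest. Its edges are the real, forward and backward transitions between nodes, and its roots have independent uniform sites.

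Let $\mathcal Z=\{2d,\dots,N-d-1\}$. This set contains nine tenths of the sites, all at distance more than $d$ from the rewards. Call a node *hidden* if the last uniform draw on its path, made at the root or at a reset, fell in $\mathcal Z$. Call it *exposed* otherwise. Modify the experiment so that hidden nodes always show reward $0$. The two experiments agree unless some hidden node lies on a rewarding site.

Let the *record* consist of the planner's coins and observations, the forest, the status of each node, and the sites and permutations of exposed nodes. Every edge between a hidden and an exposed node is a reset. In the modified experiment, the record can therefore be generated without drawing any of the following:

- the permutations at hidden nodes;
- the landing sites in $\mathcal Z$;
- the reset indicators of edges between hidden nodes.

Given the record, these variables are independent. The permutations are uniform, and each indicator equals $1$ with probability $0.9\nu/(1-0.1\nu)\ge0.09/H$.

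*Decay of the signal.* Condition on the record and fix a hidden node. Suppose that it lies on a rewarding site. Then for some $t\ge1$, the last $t$ edges of its path join hidden nodes, contain no reset, and have total signed step $S_t$ with $|S_t|\ge d$.

Fix $t$. The step on an edge is determined by the permutation at the node where its action is taken. Each node plays this role for at most two edges of a path. Grouping edges by that node expresses $S_t$ as a sum of at most $t$ independent variables. Each lies in $[-2,2]$ and is nonzero with probability at most $4/D$. Each is also symmetric, because exchanging the steps $+1$ and $-1$ preserves the law of a permutation. For $\beta=\frac1{15}\sqrt{D/H}\le\frac1{15}$,

$$
\mathbb Ee^{\pm\beta S_t}\le\Big(1+\frac4D(\cosh2\beta-1)\Big)^t\le e^{9\beta^2t/D}=e^{0.04t/H}.
$$

The reset indicators are independent of $S_t$. So the node lies on a rewarding site with probability at most

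$$
\sum_{t\ge1}e^{-0.09t/H}\cdot2e^{-\beta d+0.04t/H}\le40He^{-\beta d}\le40He^{-\sqrt{DH}/9000}, \tag{14}
$$

where we used $d\ge H/600$.

*Loss of the planner.* Suppose that $n_0$ times the bound (14) is at most $0.05$. Then, except with probability $0.05$, the agent is rewarded only at exposed nodes. Each real transition is a fresh draw, so the real state at time $t$ is exposed with probability at most $0.1+0.1\nu t$. The discounted average of this bound is at most $0.11$.

By Lemma C.1, the planner's return from the cycle is at most $0.11+0.05+0.11=0.27$. From home it earns at most $1$, which the comparator also earns. Its loss against $\pi$ is therefore at least $\theta(0.8-0.27)>\epsilon$, a contradiction. Hence

$$
Q\ge\frac{e^{\sqrt{DH}/9000}}{40000\,TH}.
$$

Since $D\ge3$, the denominator is absorbed into the exponent for $H\ge H_0$. Finally, $\sqrt{DH}=\Omega(\min\{H,\sqrt{CH}/\epsilon\})$. ∎
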